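# Source Traces from a Wrong Model: Exact Error Tolerances for Tabular TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Source traces distribute each temporal difference (TD) error over the states that a model says could have caused it. This paper asks how wrong that model may be. We consider tabular policy evaluation with discount $\gamma$, using $\lambda$ source traces built from a fixed model whose rows are within total variation $\varepsilon$ of the true ones. The worst-case tolerance is found exactly, boundary cases aside, in two settings. If states may be updated in any order, the known contraction condition $2\gamma\lambda\varepsilon<1-\gamma$ cannot be improved. If samples come from an irreducible Markov chain and step sizes decay, the exact condition is instead that a certain disc lie inside a certain ellipse. For fixed $\lambda<1$ and $\gamma\to1$, this raises the tolerance from order $1-\gamma$ to order $\sqrt{1-\gamma}$. Between the two thresholds, the order of replay alone can decide whether learning converges. Finally, for synchronous expected backups with $1-\gamma\ll\varepsilon\ll\sqrt{1-\gamma}$, we find the best worst-case rate and a $\lambda$ that attains it. This rate is faster than that of value iteration.

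## 1 Introduction

When something goes wrong, we look for causes in our picture of the world, and that picture is usually a little out of date. If the bus is late, we may blame roadworks that ended last month. Misplaced blame of this kind is often harmless, because later experience corrects it. But the corrections are assigned using the same faulty picture, so they could just as well compound the mistake.

Source learning (Pitis 2018) faces this problem in a precise form. It observes a real TD error and distributes it backward along a *source trace*, a column of an estimated successor representation (Dayan 1993). The estimate may come from a simulator or from an earlier policy. The true value function remains the fixed point, but learning need not approach it. Pitis proves convergence under a norm bound on the error of the source map, and suggests relying on this bound when the policy changes. For a generic model, the bound requires an error of order $1-\gamma$, which is very little when the horizon is long.

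This paper determines how much of that restriction is real. The answer depends on how states are chosen for updating.

- Under stationary sampling with decaying step sizes, the exact worst-case tolerance is given by a geometric condition. It is of order $\sqrt{1-\gamma}$ for each fixed $\lambda<1$ (Section 3).
- If every update order must be allowed, the contraction condition is exact (Section 4). With full traces, every model is safe for $\gamma<1/\sqrt2$ under stationary sampling, but only for $\gamma<1/3$ in arbitrary order.
- With synchronous expected backups, a wrong model still speeds up learning while $\varepsilon\ll\sqrt{1-\gamma}$. When also $\varepsilon\gg1-\gamma$, an asymptotically optimal choice is $\lambda=1-\varepsilon^2/(1-\gamma)$ (Section 5).

All results concern the valuation of a finite Markov reward process (MRP) with a source map that is held fixed. "Exact" refers to the worst case over MRPs and models, and we do not decide what happens on the thresholds themselves.

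## 2 Source Traces from a Wrong Model

Consider an $n$-state MRP with transition matrix $P$, expected rewards $r$, discount $\gamma\in(0,1)$ and value $v=(I-\gamma P)^{-1}r$. For $\varepsilon\in(0,1]$, an *$\varepsilon$-model* of $P$ is a stochastic matrix $Q$ with
$$\tfrac12\sum_j|P_{ij}-Q_{ij}|\le\varepsilon\quad\text{for all } i.$$
Every stochastic matrix is a $1$-model. If two policies differ by at most $\varepsilon$ in total variation at each state, then the chain of one is an $\varepsilon$-model of the chain of the other.

Fix $\lambda\in(0,1]$ and write $\beta=\gamma\lambda$. The model's $\lambda$ source map is
$$S_0=(I-\beta Q)^{-1}=\sum_{k\ge0}(\beta Q)^k.$$
It is nonnegative, with row sums $1/(1-\beta)$. Source learning is the update
$$v_{t+1}=v_t+\alpha_t[S_0]_{\cdot s_t}\big(R_t+\gamma v_t(s_t')-v_t(s_t)\big).\tag{1}$$
Given the past and $s_t$, the successor $s'_t$ is drawn from row $s_t$ of $P$, and the reward $R_t$ has mean $r(s_t)$ and uniformly bounded variance. We call step sizes *standard* if they are deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Throughout, $\|\cdot\|$ is the maximum norm.

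Let $e_i$ be the $i$-th unit vector. The error $x_t=v_t-v$ obeys
$$x_{t+1}=(I-\alpha_tA_t)x_t+\xi_t,\qquad A_t=S_0e_{s_t}(e_{s_t}-\gamma e_{s_t'})^\top,\tag{2}$$
where $\xi_t=\alpha_tS_0e_{s_t}\big(R_t+\gamma v(s'_t)-v(s_t)\big)$ is a martingale difference. Since $A_t$ has rank one,
$$\det(I-\alpha_tA_t)=1-\alpha_t\big([S_0]_{s_ts_t}-\gamma[S_0]_{s'_ts_t}\big)>0\quad\text{if }\alpha_t<1-\beta.\tag{3}$$

### Related Work—Contraction Bounds and Operator Splitting

Blier, Tallec and Ollivier (2021) observe that a wrong successor model preserves the fixed point, and van Hasselt et al. (2021) make a similar observation for expected eligibility traces. The convergence guarantees we know of for update (1) and its synchronous form rest on maximum-norm contraction. Their common condition is
$$2\gamma\lambda\varepsilon<1-\gamma.\tag{4}$$
This is what the proof of Pitis (2018) gives for the present $S_0$. It is also the condition of Harutyunyan et al. (2016) for the off-policy $Q^\pi(\lambda)$ operator, and, at $\lambda=1$, that of Rakhsha et al. (2022) for operator splitting value iteration. The bound of Ok et al. (2026) for truncated traces is again proportional to $1-\gamma$.

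The closest recent work is Implicit-Euler Value Iteration (De La Vega and Farahmand 2026). With exact expectations, it converges for any model by running several inner rounds of correction per outer step. With one round it is a synchronous source backup with $\alpha=\lambda$, and its contraction bound then goes no further than (4). Its sample-based version is evaluated empirically. Our results go past (4) with no inner loop, and Theorem 1 does so from single samples.

Three of our tools are classical. The eigenvalue argument is a variant of Gershgorin's theorem for matrix pencils (Stewart 1975; Nakatsukasa 2011), adapted to rows that share most of their mass. Markov noise is handled with the Poisson equation (Benveniste, Métivier and Priouret 1990). Section 4 is in the spirit of Chazan and Miranker (1969), who showed that weighted maximum-norm contraction is necessary for linear iterations to converge under arbitrary *delays*. Source learning has no delays, so that result does not apply to it.

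## 3 Convergence under Stationary Sampling

We call sampling *stationary* if the pairs $(s_t,s'_t)$ form an irreducible, time-homogeneous Markov chain on $\{(i,j):P_{ij}>0\}$. This covers following an irreducible $P$, drawing $s_t$ independently from a positive distribution, and visiting the states round-robin. The limiting frequencies have the form $d_iP_{ij}$ with $d_i>0$. With $D=\operatorname{diag}(d)$, the long-run mean of $A_t$ is
$$A=S_0D(I-\gamma P).$$

As an example, let $P$ walk clockwise around a ring of eight states, and let the model walk counterclockwise. With $\lambda=1$, the learner is using the transpose of the true source map. One eigenvalue of $8A$ is $(1-\gamma e^{\mathrm i\pi/4})/(1-\gamma e^{-\mathrm i\pi/4})$, whose real part has the sign of $1-\sqrt2\gamma$. So the mean dynamics are unstable when $\gamma>1/\sqrt2$. It turns out that rings are the worst case for all $\gamma$, $\lambda$ and $\varepsilon$.

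Define
$$\Phi=\max_{X^2+Y^2\le1}\sqrt{\gamma^2\big(\varepsilon+(1-\varepsilon)Y\big)^2+\beta^2\big(\varepsilon+(1-\varepsilon)X\big)^2}.\tag{5}$$
The maximum is attained on the arc $X^2+Y^2=1$, $X,Y\ge0$. In words, $\Phi<1$ says that the disc with center $(\varepsilon,\varepsilon)$ and radius $1-\varepsilon$ lies inside the ellipse with semi-axes $1/\beta$ and $1/\gamma$.

**Theorem 1.** Suppose that sampling is stationary and the step sizes are standard.

(a) If $\Phi<1$, then for every MRP, every $\varepsilon$-model and every $v_0$, update (1) converges to $v$ with probability 1.

(b) If $\Phi>1$, there is an irreducible MRP with an $\varepsilon$-model for which the following holds. If $d$ is uniform, as it is along the MRP's own trajectory, and $\alpha_0<1-\beta$, then for Lebesgue-almost every $v_0$ the iterates are unbounded with probability 1.

The proof uses three lemmas. For complex $z,a,b$ in the closed unit disc, put
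$$p=(1-\varepsilon)z+\varepsilon a,\qquad q=(1-\varepsilon)z+\varepsilon b,\qquad u=1-\gamma p,\qquad w=1-\beta q.\tag{6}$$
Both $u$ and $w$ have positive real part, and $|w|\ge1-\beta$. Let $\Omega$ be the compact set of all ratios $\omega=u/w$. Call $\omega$ a *torus point* if it arises from $|z|=|a|=|b|=1$.

**Lemma 1.**

(i) Let $x\ne0$ be a complex vector and let $i$ maximize $|x_i|$. Then $[(I-\gamma P)x]_i=ux_i$ and $[(I-\beta Q)x]_i=wx_i$ for some $u,w$ as in (6). Hence every eigenvalue of $A$ lies in $d_i\Omega$ for some $i$.

(ii) Every torus point is a limit of eigenvalues of matrices $S_0(I-\gamma P)$, where $P$ is irreducible and doubly stochastic and $Q$ is an $\varepsilon$-model of $P$.

**Proof.** (i) The overlap $\min(P_{ij},Q_{ij})$ has total mass at least $1-\varepsilon$. So there are probability vectors $\pi,\nu,\nu'$ with
$$P_{i\cdot}=(1-\varepsilon)\pi+\varepsilon\nu,\qquad Q_{i\cdot}=(1-\varepsilon)\pi+\varepsilon\nu'.$$
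Take $z,a,b$ to be the averages of $x_j/x_i$ under $\pi,\nu,\nu'$. If $Ax=\mu x$, then $D(I-\gamma P)x=\mu(I-\beta Q)x$, and row $i$ reads $d_iu=\mu w$.

(ii) Let $C$ be the cyclic shift on a large prime number $n$ of states, and let $\theta=e^{2\pi\mathrm i/n}$, which is an eigenvalue of $C$. Approximate $z,a,b$ by $\theta^j,\theta^k,\theta^l$ with $j,k,l\not\equiv0\pmod n$. Take
$$P=(1-\varepsilon)C^j+\varepsilon C^k,\qquad Q=(1-\varepsilon)C^j+\varepsilon C^l.$$
The eigenvector of $C$ for $\theta$ is an eigenvector of $S_0(I-\gamma P)$, and its eigenvalue is the ratio (6) at $(\theta^j,\theta^k,\theta^l)$. ∎

**Lemma 2.** If $\Phi<1$, then $\operatorname{Re}\omega>0$ throughout $\Omega$. If $\Phi>1$, then $\operatorname{Re}\omega<0$ at some torus point.

**Proof.** For any angle $\varphi$, write $ze^{-\mathrm i\varphi}=X-\mathrm iY$. Then
$$\begin{aligned}\operatorname{Im}(ue^{-\mathrm i\varphi})&=-\sin\varphi+\gamma(1-\varepsilon)Y-\gamma\varepsilon\operatorname{Im}(ae^{-\mathrm i\varphi}),\\ \operatorname{Re}(we^{-\mathrm i\varphi})&=\cos\varphi-\beta(1-\varepsilon)X-\beta\varepsilon\operatorname{Re}(be^{-\mathrm i\varphi}).\end{aligned}\tag{7}$$

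Suppose $\operatorname{Re}(u/w)\le0$. After conjugating $z,a,b$ if necessary, $\arg u-\arg w\ge\pi/2$. Both arguments lie in $(-\pi/2,\pi/2)$, so $\varphi=\arg u$ lies in $(0,\pi/2)$. For this $\varphi$, the first line of (7) is zero and the second is at most zero. Therefore
$$0<\sin\varphi\le\gamma\big(\varepsilon+(1-\varepsilon)Y\big),\qquad0<\cos\varphi\le\beta\big(\varepsilon+(1-\varepsilon)X\big).$$
Squaring and adding gives $\Phi\ge1$.

Conversely, suppose $\Phi>1$, and let $(X,Y)$ be a maximizer of (5) on the arc. Define $\varphi\in(0,\pi/2)$ by
$$\Phi\sin\varphi=\gamma\big(\varepsilon+(1-\varepsilon)Y\big),\qquad\Phi\cos\varphi=\beta\big(\varepsilon+(1-\varepsilon)X\big).$$
Take $z=(X-\mathrm iY)e^{\mathrm i\varphi}$, $a=-\mathrm ie^{\mathrm i\varphi}$ and $b=e^{\mathrm i\varphi}$. The first line of (7) is now positive and the second is negative. Hence $\arg u>\varphi$ and $\arg w<\varphi-\pi/2$, so that $\operatorname{Re}(u/w)<0$. ∎

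**Lemma 3.** Let $G_1,G_2,\dots$ be invertible real matrices converging to a matrix $G$ with spectral radius greater than 1. Then $G_k\cdots G_1x$ is unbounded for all $x$ outside a proper subspace.

**Proof.** Choose $c>1$ below the spectral radius, such that $c^2$ is not a product of two eigenvalues of $G$. Then $G^\top WG-c^2W=I$ has a unique solution $W$, which is symmetric. If $y$ is an eigenvector with eigenvalue $\mu$ and $|\mu|>c$, then $(|\mu|^2-c^2)\,y^*Wy=y^*y>0$. So $V(x)=x^\top Wx$ is positive at some real $x$.

For all large $k$, the matrix $G_k^\top WG_k-c^2W$ is positive definite, and so $V(G_kx)\ge c^2V(x)$. Thus some orbit started at a late time is unbounded, and by invertibility it extends back to time 1. The vectors with bounded orbits form a subspace, which is therefore proper. ∎

**Proof of Theorem 1.** We first remove the noise. The series $\sum\xi_t$ is an $L^2$-bounded martingale, so it converges almost surely. So does $\sum\alpha_t(A_t-A)$. To see this, let $Z_t=(s_t,s'_t)$ have transition operator $\Pi$. The Poisson equation of a finite irreducible chain gives a matrix-valued $F$ with
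$$A_t-A=F(Z_t)-\Pi F(Z_t)=\big[F(Z_{t+1})-\Pi F(Z_t)\big]+\big[F(Z_t)-F(Z_{t+1})\big].$$
Weighted by $\alpha_t$, the first bracket sums to an $L^2$-bounded martingale. The second gives a convergent series by summation by parts, since $\alpha_t$ decreases to zero.

Fix a sample path on which both series converge. Define the tails and a corrected error by
$$E_t=\sum_{k\ge t}\alpha_k(A_k-A),\qquad\zeta_t=\sum_{k\ge t}\xi_k,\qquad\tilde x_t=(I-E_t)(x_t+\zeta_t).$$
Substituting (2) gives
$$\tilde x_{t+1}=\tilde x_t-\alpha_t(A-E_{t+1}A_t)(x_t+\zeta_t)+\alpha_t(I-E_{t+1})A_t\zeta_t.$$
Since $E_t\to0$, $\zeta_t\to0$ and $A_t$ is bounded, for large $t$ this has the form
$$\tilde x_{t+1}=\big(I-\alpha_t(A+o(1))\big)\tilde x_t+\alpha_t\,o(1).\tag{8}$$

(a) By Lemmas 1 and 2, every eigenvalue of $A$ has positive real part. So there are $c>0$ and a norm $|\cdot|$ with $|I-\alpha A|\le1-2c\alpha$ for small $\alpha$. Then (8) gives $|\tilde x_{t+1}|\le(1-c\alpha_t)|\tilde x_t|+\alpha_to(1)$ for large $t$. As $\sum\alpha_t=\infty$, we conclude that $\tilde x_t\to0$, and hence $x_t\to0$.

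(b) By Lemmas 1 and 2, there is a ring for which $A=\frac1nS_0(I-\gamma P)$ has an eigenvalue with negative real part. The difference of two runs on the same samples obeys (2) with $\xi_t=0$, and so obeys (8) without its last term. Group late times into consecutive blocks whose step sizes have sums tending to 1. The block products in (8) converge to $e^{-A}$, which has spectral radius greater than 1.

By Lemma 3 and (3), the difference of two runs is unbounded unless their initial difference lies in a proper subspace. So on almost every sample path, the vectors $v_0$ with bounded iterates form a null set. Fubini's theorem finishes the proof. ∎

### Partial Source Traces and the Size of the Tolerance

The quantity $\Phi$ increases with $\varepsilon$, so Theorem 1 defines a tolerance $\varepsilon^*$. Two cases have closed forms:

- For $\varepsilon=1$, we have $\Phi=\gamma\sqrt{1+\lambda^2}$. Thus *every* model is safe when $\gamma^2(1+\lambda^2)<1$.
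- For $\lambda=1$, we have $\Phi=\gamma(1+(\sqrt2-1)\varepsilon)$. Thus $\varepsilon^*=(1+\sqrt2)(1-\gamma)/\gamma$ when $\gamma>1/\sqrt2$, about 4.8 times what (4) allows.

Partial traces gain much more than a constant factor. With $y=\lambda^2\varepsilon/(1-\lambda^2+\lambda^2\varepsilon)$, we claim that
$$\gamma^2\big(1+\varepsilon y(1-y^3)\big)\le\Phi^2\le\gamma^2(1+\varepsilon y).\tag{9}$$
On the arc, the quantity under the root in (5), divided by $\gamma^2$, equals
$$1+\Big[\lambda^2\big(\varepsilon+(1-\varepsilon)X\big)^2-(1-\varepsilon)X^2\Big]-\varepsilon(1-\varepsilon)(1-Y)^2.$$
The bracket is concave in $X$, with maximum $\varepsilon y$ at $X=y$. This gives the upper bound. Taking $X=y$ and using $1-Y\le X^2$ gives the lower bound.

For fixed $\lambda\in(0,1)$ and $\gamma\to1$, (9) forces $\varepsilon^*\to0$, and then yields
$$\varepsilon^*=(1+o(1))\,\frac{\sqrt{2(1-\gamma)(1-\lambda^2)}}{\lambda}.\tag{10}$$

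| $\gamma$ | $\lambda$ | Condition (4) | Stationary sampling, $\Phi=1$ |
|---|---|---|---|
| 0.99 | 1 | 0.0051 | 0.024 |
| 0.99 | 0.9 | 0.0056 | 0.080 |
| 0.99 | 0.5 | 0.010 | 0.26 |
| 0.999 | 1 | 0.00050 | 0.0024 |
| 0.999 | 0.9 | 0.00056 | 0.023 |
| 0.999 | 0.5 | 0.0010 | 0.079 |

*Table 1: Tolerated model error $\varepsilon$, to two significant figures.*

Lemma 1 looks at one row at a time, so $\lambda$ may also be set state by state. Suppose row $i$ of the model has error at most $\varepsilon_i$, and $S_0=(I-\gamma\operatorname{diag}(\lambda_i)Q)^{-1}$. The same proof gives Theorem 1(a) as long as $\Phi<1$ at each pair $(\lambda_i,\varepsilon_i)$.

## 4 Convergence in Any Order

Source traces do not depend on the current trajectory, and Pitis (2018) proposes using this freedom to replay and reorder updates. How much of the tolerance (10) survives? In the worst case, nothing beyond (4).

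An *expected backup* at state $i$ is the update
$$v_{t+1}=v_t+[S_0]_{\cdot i}\,[r+\gamma Pv_t-v_t]_i.$$
It is the update of Pitis's triple model learning when the forward and reward models are exact. It multiplies the error by $I-\bar A_i$, where $\bar A_i=S_0e_ie_i^\top(I-\gamma P)$.

**Theorem 2.**

(a) Let $2\gamma\lambda\varepsilon<1-\gamma$. For every MRP and $\varepsilon$-model, update (1) converges to $v$ with probability 1 whenever $s_t$ and $\alpha_t\in(0,1]$ are chosen from the past so that $\sum_{s_t=i}\alpha_t=\infty$ and $\sum_{s_t=i}\alpha_t^2<\infty$ for all $i$.

(b) Let $2\gamma\lambda\varepsilon>1-\gamma$. Then there is an MRP with an $\varepsilon$-model for which both of the following hold.

1. One sweep of expected backups, in a certain fixed order, multiplies the error by a matrix with an eigenvalue less than $-1$.
2. For all standard step sizes with $\alpha_0<1-\beta$, there is a deterministic sequence of states that satisfies the two summability conditions of (a), and along which update (1) is unbounded with probability 1 for almost every $v_0$.

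Part (a) is Pitis's argument with his constant $\gamma$ replaced by any constant below 1. Part (b) is the new content.

**Proof of (a).** We use Theorem 1 of Jaakkola, Jordan and Singh (1994). It says that a process $y_{t+1}(i)=(1-\alpha_t(i))y_t(i)+\alpha_t(i)F_t(i)$ on a finite index set tends to zero almost surely under the above step size conditions, provided that, given the past, $\|\mathbb EF_t\|\le c\|y_t\|$ for some $c<1$ and $\operatorname{Var}F_t(i)\le C(1+\|y_t\|)^2$.

The process $y_t=S_0^{-1}x_t$ has this form, with $\mathbb EF_t=My_t$ and
$$M=I-(I-\gamma P)S_0=\big((\gamma-\beta)P+\beta(P-Q)\big)S_0.$$
The variance condition is immediate, and $\|M\|\le(\gamma-\beta+2\beta\varepsilon)/(1-\beta)<1$.

**Proof of (b).** *The MRP.* The states are the nodes of a complete binary tree of height $L$, two buffers $b_1$ and $b_2$, and an absorbing state $\bot$. All rewards are zero. The transitions are as follows.

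| State | True transition $P$ | Model $Q$ |
|---|---|---|
| internal node | left child | left child w.p. $1-\varepsilon$, right child w.p. $\varepsilon$ |
| leaf | $b_1$ w.p. $\varepsilon$, otherwise $\bot$ | $\bot$ |
| $b_1$ | $b_2$ w.p. $\varepsilon$, otherwise $\bot$ | $\bot$ |
| $b_2$ | root w.p. $\varepsilon$, otherwise $\bot$ | $\bot$ |
| $\bot$ | $\bot$ | $\bot$ |

Clearly $Q$ is an $\varepsilon$-model. The source trace of a tree node is supported on that node and its ancestors, and the source trace of a buffer is supported on the buffer alone.

For $i\ne\bot$, we have $[S_0]_{ii}=1$, and the trace of $i$ vanishes at every true successor of $i$. Hence an expected backup at $i$ sets $x_i$ to $\gamma[Px]_i$, and $\bar A_i^2=\bar A_i$. The subspace $U=\{x:x_\bot=0\}$ is invariant under all backups, and $\bar A_\bot$ vanishes on $U$.

*The sweep.* Traverse the tree in order (left subtree, node, right subtree), and then visit $b_1$, $b_2$ and $\bot$. Start from a vector in $U$ that equals $X_j$ at all nodes of height $j$, and $B_1,B_2$ at the buffers. We claim that the sweep produces a vector of the same form, with
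$$\begin{gathered}X_0'=\gamma\varepsilon B_1,\qquad B_1'=\gamma\varepsilon B_2,\qquad B_2'=\gamma\varepsilon X_L',\\ X_j'=\gamma X_{j-1}'+\beta\varepsilon\,(X_{j-1}'-X_{j-1})\quad(1\le j\le L).\end{gathered}\tag{11}$$

The first line follows from the table and the order of the sweep. For the second, use induction on $j$, and note that the value of a node is changed only by backups in its own subtree. When a node $i$ of height $j$ is backed up, its left subtree is finished and its right subtree is untouched. So $x_i$ is set to $\gamma X'_{j-1}$.

Let $i^+$ be the right child of $i$. The identity $S_0=I+\beta QS_0$ gives $[S_0]_{ik}=\beta\varepsilon[S_0]_{i^+k}$ for every $k$ in the right subtree. The remaining backups therefore change $x_i$ by $\beta\varepsilon$ times the total change in $x_{i^+}$, which is $X'_{j-1}-X_{j-1}$. This proves (11).

*The eigenvector.* For $g\ge1$, let $c(g)=\gamma+\beta\varepsilon(1+1/g)$. By assumption $c(1)>1$, so we may choose $L$ with $(\gamma\varepsilon)^3c(1)^L>1$. By the intermediate value theorem, some $g>1$ satisfies
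$$g^2=(\gamma\varepsilon)^3c(g)^L.$$
Put
$$X_j=c(g)^j,\qquad B_1=-\frac g{\gamma\varepsilon},\qquad B_2=\frac{g^2}{(\gamma\varepsilon)^2}.$$
Substitution in (11) shows that one sweep multiplies this vector by $-g$. This proves the first claim.

*Sampled updates.* For $i\ne\bot$, we have $e^{-T\bar A_i}=I-(1-e^{-T})\bar A_i$. Let $G_T$ be the product of the matrices $e^{-T\bar A_i}$ in sweep order. As $T\to\infty$, the restriction of $G_T$ to $U$ converges to the sweep above. Fix $T$ so large that $G_T$ has spectral radius greater than 1.

Cut time into consecutive blocks, ending each as soon as its step sizes sum to at least $T$. Assign the blocks to the states in sweep order, repeating forever, and update only the assigned state during each block. Every state then receives infinite total step size.

Within a block $J$ assigned to state $i$, the matrices $A_t$ are independent and bounded, with mean $\bar A_i$. The product $\prod_{t\in J}(I-\alpha_t\bar A_i)$ tends to $e^{-T\bar A_i}$ along late blocks. Replacing its factors one at a time writes
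$$\prod_{t\in J}(I-\alpha_tA_t)-\prod_{t\in J}(I-\alpha_t\bar A_i)$$
as a sum of martingale differences of size $O(\alpha_t)$, since all partial products are bounded in terms of $T$. Its second moment is therefore $O(\sum_{t\in J}\alpha_t^2)$. This is summable over blocks, so the difference tends to zero almost surely.

The random matrices of successive sweeps thus converge to $G_T$ almost surely, and they are invertible by (3). Lemma 3 and Fubini's theorem apply as in Theorem 1(b). ∎

The sign of the error alternates between sweeps. Each node is updated after its true successor has changed sign, but before its spurious successor has. The source trace then adds the second change to the first, and the error grows by about $\gamma+2\beta\varepsilon$ per level.

### Same Frequencies, Different Order

**Corollary.** Suppose $2\gamma\lambda\varepsilon>1-\gamma$ and $\Phi<1$, and let $\alpha_t=\alpha_0(t+1)^{-2/3}$ with $\alpha_0<1-\beta$. There is an MRP with an $\varepsilon$-model on which source learning converges almost surely when states are drawn uniformly at random. Yet, for almost every $v_0$, it is almost surely unbounded under a deterministic order in which every state also has limiting frequency $1/n$.

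**Proof.** Use the MRP of Theorem 2(b). Convergence follows from Theorem 1(a). In the divergent order, a block starting at time $t$ has length $(1+o(1))Tt^{2/3}/\alpha_0$. So the blocks of one sweep have asymptotically equal lengths, and a sweep takes time $o(t)$. The limiting frequencies are therefore uniform. ∎

## 5 Speed of Convergence

Shortening the traces makes them safer, but are they still useful? We answer this for the synchronous expected backup
$$v_{k+1}=v_k+\alpha S_0(r+\gamma Pv_k-v_k),$$
whose error matrix is $G=I-\alpha S_0(I-\gamma P)$. Let $H=1/(1-\gamma)$, and define
$$\rho(\alpha,\lambda)=\max_{\omega\in\Omega}|1-\alpha\omega|.$$

**Theorem 3.**

(a) The supremum of the spectral radius of $G$, over all MRPs and $\varepsilon$-models, is $\rho=\rho(\alpha,\lambda)$. Moreover, whatever the number of states,
$$\|G^k\|\le\frac{2e(k+1)}{1-\beta}\,\rho^k\qquad(k\ge1).$$

(b) Let $\gamma\to1$ with $\varepsilon H\to\infty$ and $\varepsilon^2H\to0$. Then
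$$\inf_{\alpha>0,\ \lambda\in(0,1]}\rho(\alpha,\lambda)=1-\frac{1+o(1)}{2\varepsilon^2H^2},$$
and the choice $\alpha=1$, $\lambda=1-\varepsilon^2H$ attains this rate.

**Proof of (a).** By the maximum modulus principle in each of $z,a,b$, the maximum defining $\rho$ is attained at a torus point. The first claim then follows from Lemma 1 with $D=I$.

For the second, let $|\mu|=\sigma>\rho$ and $(\mu I-G)x=f$ with $x\neq0$. Multiplying by $I-\beta Q$ gives
$$(\mu-1)(I-\beta Q)x+\alpha(I-\gamma P)x=(I-\beta Q)f.$$
At a coordinate $i$ maximizing $|x_i|$, Lemma 1 turns the left side into $w\big(\mu-(1-\alpha\omega)\big)x_i$ for some $\omega\in\Omega$. Hence
$$\|(\mu I-G)^{-1}\|\le\frac2{(1-\beta)(\sigma-\rho)}.$$
Cauchy's formula bounds $\|G^k\|$ by $\sigma^{k+1}$ times this quantity. Take $\sigma=\rho(1+1/k)$.

**Proof of (b).** Write $h=1-\gamma$, so that $h=o(\varepsilon)$ and $\varepsilon^2=o(h)$.

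*The rate is attained.* Let $\alpha=1$ and $\eta=1-\lambda=\varepsilon^2/h$, so that $\eta\to0$ and $\varepsilon/\eta\to0$. From (6), $w=\eta+\lambda u+\beta\varepsilon(a-b)$. Therefore
$$N:=|w|^2-|w-u|^2=2\eta\operatorname{Re}u+(1-2\eta)|u|^2+2\beta\varepsilon\operatorname{Re}\big(u\,\overline{(a-b)}\big).$$
Let $\tau=|1-a|$. Since $|a|\le1$, we have $\operatorname{Re}u\ge h+\gamma\varepsilon\tau^2/2$. Writing $a-b=1-(1-a)-b$ gives $\operatorname{Re}(u\overline{(a-b)})\ge-|u|(1+\tau)$. Also,
$$\gamma\eta\varepsilon\tau^2-2\varepsilon|u|\tau\ge-\frac{\varepsilon}{\gamma\eta}|u|^2.$$
Combining these bounds, uniformly in $z,a,b$,
$$N\ge2\varepsilon^2+(1-o(1))|u|^2-2\varepsilon|u|.$$

Fix a small $\delta>0$. Completing the square, and using $|w|\le\eta+2\varepsilon+|u|$, we eventually have
$$N\ge\Big(2-\frac1{1-2\delta}\Big)\varepsilon^2+\delta|u|^2,\qquad|w|^2\le(1+2\delta)\eta^2+\Big(1+\frac1\delta\Big)|u|^2.$$
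So $1-|1-\omega|^2=N/|w|^2$ is at least the smaller of $(1-O(\delta))\varepsilon^2/\eta^2$ and $\delta^2/(1+\delta)$. Since $\varepsilon^2/\eta^2=h^2/\varepsilon^2\to0$ and $\delta$ is arbitrary,
$$1-\rho\ge\tfrac12(1-\rho^2)\ge(1-o(1))\frac{h^2}{2\varepsilon^2}.$$

*No choice does better.* Suppose that along a sequence, some choices of $(\alpha,\lambda)$ give $1-\rho\ge ch^2/\varepsilon^2$ with a constant $c>1/2$. Write $h'=1-\beta$.

The point $z=a=b=-1$ gives $\omega\ge1$, so $\alpha<2$. The point $z=a=b=1$ gives $\omega=h/h'$, so $1-\rho\le2h/h'$ and $hh'/\varepsilon^2\le4$. In particular, $\beta\to1$. Pass to a subsequence along which $\alpha\to\bar\alpha\in[0,2]$ and $hh'/\varepsilon^2\to m\in[0,4]$.

For fixed $t>0$, take $z=a=e^{-\mathrm it\varepsilon}$ and $b=\mathrm i$. Then
$$\begin{aligned}\operatorname{Re}u&=(1+o(1))h,&\operatorname{Im}u&=(t+o(1))\varepsilon,\\ \operatorname{Re}w&=h'+O(\varepsilon),&\operatorname{Im}w&=(t-1+o(1))\varepsilon.\end{aligned}$$
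Hence $\operatorname{Re}(u\bar w)=(m+t^2-t+o(1))\varepsilon^2$ and $|u|^2=(t^2+o(1))\varepsilon^2$. Since $\rho<1$ requires $\operatorname{Re}(u\bar w)>0$, the choice $t=1/2$ shows that $m\ge1/4$. It follows that $\varepsilon=o(h')$ and $|w|^2=(m^2+o(1))\varepsilon^4/h^2$.

Now
$$(2c-o(1))\frac{h^2}{\varepsilon^2}\le1-\rho^2\le\frac{2\alpha\operatorname{Re}(u\bar w)-\alpha^2|u|^2}{|w|^2},$$
so for every $t>0$,
$$2c\le\frac{\bar\alpha\big(2m-2t+(2-\bar\alpha)t^2\big)}{m^2}.$$
Large $t$ rules out $\bar\alpha=2$. Otherwise, take $t=1/(2-\bar\alpha)$ and use $(2m-t)/m^2\le1/t$. This gives $2c\le\bar\alpha(2-\bar\alpha)\le1$, a contradiction. ∎

### Source Backups vs Value Iteration vs Inner Loops

Value iteration has rate $1-1/H$. In the regime of Theorem 3(b), source backups improve on the gap $1/H$ by the unbounded factor $(1+o(1))/(2\varepsilon^2H)$. At the optimal $\lambda$, condition (4) fails by an unbounded factor.

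By convexity, $\rho(\alpha,\lambda)\le1-\alpha(1-\rho(1,\lambda))$ for $\alpha\le1$. So the same asymptotic rate holds at $\alpha=\lambda=1-\varepsilon^2H$, which is one-round Implicit-Euler Value Iteration with a fixed step, applied to policy evaluation.

The optimality in Theorem 3 is among source backups only. When exact expectations are available, the multi-round method of De La Vega and Farahmand (2026) needs on the order of $\varepsilon H$ true backups, up to a logarithmic factor, rather than $(\varepsilon H)^2$.

## 6 Conclusion

This paper has determined how much model error a fixed $\lambda$ source map can tolerate in tabular policy evaluation. The contraction condition is the exact price of allowing every update order. Under stationary sampling with decaying step sizes, the true condition is the disc-in-ellipse inequality $\Phi<1$, and partial traces tolerate errors of order $\sqrt{1-\gamma}$. A learner with a doubtful model thus has two protections, shorter traces and well-mixed replay, and for long horizons it needs both to reach the larger tolerance.

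Several questions remain. The tree of Section 4 is very large near the threshold, and we do not know how small a counterexample can be. Our rates concern expected backups, and we have not given a finite-sample bound for update (1). Finally, Lemma 1 relies on $S_0^{-1}$ being a one-step operator and on $P$ being fixed. It therefore does not cover $n$-step source traces or control.
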